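# Exact Tail Asymptotics for a Multi-Class Discrete-Time Preemptive Priority Queue with Light-Tailed Batches and Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable discrete-time single-server queue with any number of classes under preemptive-resume priority. Customers arrive in i.i.d. batches whose class counts may be dependent, and each class has its own service-time distribution. We assume a mild aperiodicity condition, and that the batch and service generating functions have open domains of convergence. Let any nonempty set of queue lengths grow proportionally to $N$ while the others stay fixed. We prove that the joint stationary probability of the state $n$ is asymptotic to $CN^{\gamma}\xi^{-n}$, and we determine $\xi$, $\gamma$ and $C>0$ for every direction, critical ones included. The exponent $\gamma$ is always a multiple of $1/4$. For two classes with Bernoulli arrivals and geometric service, the result contains the three-case theorem of Song, Liu and Dai without their parameter restrictions. With three such classes, the further prefactors $N^{-3/4}$, $N^{-1}$ and $N^{-2}$ occur.

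**MSC:** 60K25, 60J10, 05A16.

**Keywords:** Discrete-time queue · Preemptive priority · Joint stationary distribution · Exact tail asymptotics

## 1 Introduction

Communication links and repair shops often serve more than two priority classes, and their performance depends on all the queue lengths together. Transform methods for priority queues are classical; see Jaiswal [6]. Miller [9] computed the joint distribution for two exponential classes, and Sleptchenko, Selen, Adan and van Houtum [12] gave a recursion for any number of them. In discrete time, Walraevens, Steyaert and Bruneel [14, 15] treated two classes with batch arrivals, including general service times. Zuk and Kirszenblat [18] found a product formula for the joint generating function of a multi-class non-preemptive queue with equal exponential rates.

Exact tail asymptotics are known mainly for marginals and for two classes. The competition between a pole and a branch point appears in Abate and Whitt [1] and in [14]. Xue and Alfa [16] studied the low-priority marginal of a $BMAP/PH/1$ queue, and Li and Zhao [7] studied the joint distribution of the two-class $M/M/1$ queue. Our starting point is the work of Song, Liu and Dai [13] on two classes with independent Bernoulli arrivals and geometric service. Assuming $\mu_l\le\mu_h$ and $p+q+\mu_h+\mu_l=1$, they showed that the decay along the low-priority axis is geometric with prefactor $1$, $j^{-1/2}$ or $j^{-3/2}$. General results, also for oblique directions, are available in dimension two: see Malyshev [8], Ozawa [10], Ignatiouk-Robert [5] and the survey of Zhao [17]. We know of no published classification for the joint distribution of three or more preemptive classes.

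In this paper we give such a classification under the stability, aperiodicity and light-tail assumptions (A1)–(A3) below. Theorem 5.1 extends the joint-distribution results of [13] in three ways:

- The number of classes is arbitrary.
- Batches may be unbounded and dependent across classes, and service times need not be geometric or of phase type.
- Every ray in every face of the orthant is covered, together with a window of width $\sqrt N$ around it.

We do not treat heavy tails, or coordinates that tend to infinity sublinearly.

The proof writes the generating function as a product of series with nonnegative coefficients, and shows that their singularities interact only in adjacent pairs. The product rests on the classical busy-period decomposition, as in [6, 12]. Selecting a dominant point by its normal cone is an idea of Pemantle and Wilson [11]; see [2] for critical directions and [4] for algebraic singularities. Here poles and branch points can coincide, so we prove the required coefficient estimates directly.

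Section 2 describes the model and derives a fundamental form. Section 3 solves it through the kernel equations, and Section 4 classifies the singularities. The main theorem is proved in Section 5. Section 6 specializes it to the coordinate directions and to three classes.

## 2 Model description and fundamental form

There are $K\ge1$ classes, and class 1 has the highest priority. At the beginning of each slot a batch arrives. The batches are independent copies of a vector $\mathbf a\in\mathbb Z_+^K$ with generating function $A(z)=\mathbb E z^{\mathbf a}$. The first customer of the highest nonempty class then receives one unit of service, and leaves at the end of the slot if its service is complete. Interrupted services are resumed. Class-$k$ service times are copies of $S_k\in\{1,2,\dots\}$, with $B_k(t)=\mathbb E t^{S_k}$. All batches and service times are independent.

Write $\mathbf e_j$ for the $j$th unit vector. Throughout the paper we assume:

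- **(A1)** $\rho=\sum_k\mathbb E\mathbf a_k\,\mathbb ES_k<1$.
- **(A2)** $\mathbb P(\mathbf a=0)>0$ and $\mathbb P(\mathbf a=\mathbf e_j)>0$ for every $j$. Moreover, $\mathbb P(S_1\ge2)>0$ or $\mathbb P(\mathbf a=2\mathbf e_1)>0$.
- **(A3)** The sets $\{A<\infty\}\subset[0,\infty)^K$ and $\{B_k<\infty\}\subset[0,\infty)$ are relatively open.

Assumption (A3) holds for bounded, Poisson, negative binomial and discrete phase-type laws, for example. By (A1) the system regenerates at idle slots, which have stationary probability $1-\rho$. Let $Q$ be the stationary queue-length vector at the end of a slot, and put
$$\pi_n=\mathbb P(Q=n),\qquad P(z)=\sum_n\pi_nz^n .$$

A *positive series* is one with nonnegative coefficients; at nonnegative arguments it takes values in $[0,\infty]$. We write $f\succeq g$ for coefficientwise inequality. A series *converges beyond* a point if it is finite at some point whose coordinates are all strictly larger.

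For $1\le k\le K+1$, call a slot *$k$-free* if no customer of a class $j<k$ is served in it. Those classes are empty at the end of such a slot. A *$k$-cycle* consists of the slots after a $k$-free slot, up to and including the next one. The arrivals in successive $k$-cycles are i.i.d. Let $\tau_k(z)$ be the generating function of the numbers of arrivals of classes $k,\dots,K$ in a $k$-cycle. It depends only on $z_k,\dots,z_K$, and $\tau_1=A$, $\tau_{K+1}=1$. Put
$$H_k(x,t)=\mathbb E\Big[t^{S_k-1}+x\sum_{i=0}^{S_k-2}t^i\Big].$$

**Lemma 2.1.** *For $z\in(0,1]^K$,*
$$P=(1-\rho)\prod_{k=1}^KW_k,\qquad W_k=1+\frac{G_kH_k(z_k,\tau_k)}{z_k},\tag{2.1}$$
*where the positive series $G_k$ is finite and satisfies the fundamental form*
$$\big(z_k-B_k(\tau_k)\big)G_k=z_k(\tau_k-\tau_{k+1}).\tag{2.2}$$

*Proof.* Let $Z_k=\mathbb E[z^Q;\text{ the slot just ended is }k\text{-free}]$. Then $Z_1=P$ and $Z_{K+1}=1-\rho$.

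A $k$-free slot either is $(k+1)$-free or serves class $k$. In the second case, go back to the last $(k+1)$-free slot. The customers present at its end have received no service since. The later arrivals, and the evolution of classes $1,\dots,k$, are independent of them. Summing over the time of that slot and using stationarity gives
$$Z_k=Z_{k+1}W_k,\qquad W_k=1+\mathbb E\sum z^X .$$
Here the sum runs over the slots of one $(k+1)$-cycle that serve class $k$. The vector $X$ counts the customers who arrived in this cycle and are present at the end of the slot.

Let $X'$ be the same count taken just after the arrivals of the slot. Define $G_k=\mathbb E\sum z^{X'}$, summing over the slots of the cycle in which a class-$k$ service begins. It is finite because the cycle has finite mean. Consecutive slots of one service are separated by a $k$-cycle, and the customer leaves at the end of the last of them. This gives the formula for $W_k$.

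Finally, sum $z^{X'}$ over the $k$-free slots of the cycle that begin with no partly served class-$k$ customer. Each such slot either starts a class-$k$ service or ends the cycle, so the expected sum is $G_k+\tau_{k+1}$. Each is also either the first $k$-free slot of the cycle or the first one after a class-$k$ departure. Hence the expected sum also equals $\tau_k+G_kB_k(\tau_k)/z_k$, which proves (2.2). $\square$

## 3 Kernel equations and generating functions

For $1\le k\le K+1$, the $k$th **kernel equation** is $t=\Phi_k(t,z)$, where
$$\Phi_k(t,z)=A\big(B_1(t),\dots,B_{k-1}(t),z_k,\dots,z_K\big).$$
By (A3), $\Phi_k$ converges beyond every point at which it is finite.

**Lemma 3.1.** *Let $z\in[0,\infty)^K$.*

*(i) $\tau_k(z)$ solves the kernel equation and is the least $t\in[0,\infty]$ with $\Phi_k(t,z)\le t$.*

*(ii) If $\tau_k(z)<\infty$, then $\partial_t\Phi_k(\tau_k(z),z)\le1$. If this inequality is strict, then $\tau_k$ converges beyond $z$.*

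*(iii) For every positive series $f(s,z)$, coefficientwise in $z$,*
$$f(\tau_k(z),z)=f(0,z)+\int_0^\infty[s^0]\Big\{s\,\partial_sf(s,z)\,e^{T(\Phi_k(s,z)/s-1)}\Big\}\frac{dT}{T}.\tag{3.1}$$

*Proof.* (i) Let $w_i$ be the work of classes $j<k$ arriving in the $i$th slot of a $k$-cycle. The cycle ends at the first $r$ with $w_1+\dots+w_r=r-1$. It therefore encodes a Galton–Watson tree with offspring numbers $w_i$. The iterates of $t\mapsto\Phi_k(t,z)$, started at $0$, are the contributions of the trees of bounded height. They increase to $\tau_k(z)$, which proves (i).

(ii) The function $\Phi_k(t,z)-t$ is positive on $[0,\tau_k(z))$, so its slope at $\tau_k(z)$ is at most $0$. If the slope is negative, then $\Phi_k(t,z)<t$ for some $t$. By (A3) this persists when $z$ is slightly increased, and (i) applies.

(iii) Lagrange inversion [3, Appendix A.6], applied to these trees, gives
$$\tau_k^i=\sum_{r\ge1}\frac ir\,[s^{r-i}]\,\Phi_k(s,z)^r,\qquad i\ge1.$$
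Since $\int_0^\infty e^{-T}T^{r-1}\,dT/r!=1/r$, this is (3.1) for $f=s^i$. The general case follows from Tonelli's theorem. $\square$

Formula (3.1) is a form of Kendall's identity. We call $k$ *critical at $z$* if equality holds in (ii). The indices $1$ and $K+1$ are never critical.

We now remove the cancellation in (2.2). For $f(x)=\sum_rf_rx^r$, define the divided difference
$$f[x,x']=\sum_rf_r\sum_{i=0}^{r-1}x^ix'^{\,r-1-i}.$$
Fix $k\le K$. Write $x=z_k$, $y=(z_{k+1},\dots,z_K)$ and $\Phi_k=\Phi_k(t,x,y)$. For free variables $t,t'$, put $g=B_k(t')$ and
$$U=\Phi_k([t,t'],x,y),\qquad V=\Phi_k(t',[x,g],y),\qquad\beta=B_k[t,t'].$$
Define the positive series
$$L_k(z,t,t')=U+\beta V,\qquad M_k(z,t,t')=VH_k(x,t),\qquad\Lambda_k(z)=L_k(z,\tau_k(z),\tau_{k+1}(z)).$$
Since $\Phi_{k+1}(t',z)=\Phi_k(t',g,y)$, the chain rule gives
$$L_k(z,t',t')=\partial_t\Phi_{k+1}(t',z)\qquad\text{when }x=g.\tag{3.2}$$

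Now take $t=\tau_k(z)$ and $t'=\tau_{k+1}(z)$. Subtracting the two kernel equations gives $(t-t')(1-U)=(x-g)V$. Also $x-B_k(t)=x-g-\beta(t-t')$. Therefore, whenever the terms are finite,
$$(t-t')(1-\Lambda_k)=V\,(x-B_k(t)),\qquad(x-g)(1-\Lambda_k)=(1-U)(x-B_k(t)).\tag{3.3}$$

**Lemma 3.2.** *We have $\Lambda_k<1$ on $[0,1]^K$, and, as positive series,*
$$W_k=1+\frac{M_k(z,\tau_k,\tau_{k+1})}{1-L_k(z,\tau_k,\tau_{k+1})}.\tag{3.4}$$

*Proof.* By (3.2), $\Lambda_k(1,\dots,1)=\sum_{j\le k}\mathbb E\mathbf a_j\,\mathbb ES_j<1$. By (2.2) and (3.3), $G_k=xV/(1-\Lambda_k)$ on the subset of $(0,1)^K$ where $x\ne B_k(\tau_k)$. This subset is open and contains all points with $x$ small. The identity therefore holds between power series, and (2.1) gives (3.4). $\square$

We record the consequences of (A2). Choose $a\ge2$ with $\mathbb P(S_1=a)>0$, or take $a=2$ if $S_1\equiv1$. For some $c_0>0$ and $i_k\ge0$,
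$$\begin{aligned}
&\Phi_k\succeq c_0(1+t^a+z_k+\dots+z_K)\quad(k\ge2),\\
&L_k\succeq c_0(t^{a-1}+t'^{\,a-1}),\qquad V\succeq c_0,\qquad M_k\succeq c_0t^{i_k}.
\end{aligned}\tag{3.5}$$
The only exception is $k=1$ with $S_1\equiv1$, where the bound on $L_1$ is replaced by $L_1\succeq c_0(x+t')$. In all cases $\tau_k\succeq\Phi_k(0,z)$, so after decreasing $c_0$,
$$\tau_k,\ \Lambda_k\succeq c_0(1+z_k+\dots+z_K).\tag{3.6}$$

## 4 Analysis of singularities

By (3.4), singularities arise where some $\Lambda_k$ equals $1$ or some index is critical. The first lemma restricts how these events can combine.

**Lemma 4.1.** *Let $z\ge0$ and $t'=\tau_{k+1}(z)<\infty$. Put $t=\tau_k(z)$, $x=z_k$ and $g=B_k(t')$.*

*(i) $\Lambda_k(z)$ is finite if and only if $t$ and $B_k(t)$ are finite. In that case $L_k$ and $M_k$ converge beyond $(z,t,t')$.*

*(ii) If $x\le g$, then $t\le t'$ and $k$ is not critical. If $x=0$, then also $\Lambda_k(z)<1$.*

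*(iii) If $x>g$, then $t>t'$ and $\Lambda_k(z)>\partial_t\Phi_{k+1}(t',z)$.*

*Proof.* Note that $g<\infty$, because $\Phi_{k+1}(t',z)=t'$. We first compare $t$ with $t'$. If $x\le g$, then $\Phi_k(t',x,y)\le t'$, so $t\le t'$. If $x>g$ and $t\le t'$, then $B_k(t)<x$, so $\Phi_{k+1}(t,z)<\Phi_k(t,z)=t$. This forces $t'<t$, a contradiction.

(i) Suppose $\Lambda_k(z)<\infty$. For $k\ge2$, (3.5) gives $t<\infty$. For $k=1$, we have $t=A(x,y)\le t'+xV<\infty$. Then $B_k(t)\le g+t\beta<\infty$.

Conversely, let $t$ and $B_k(t)$ be finite, and put $\bar t=\max(t,t')$ and $\bar x=\max(x,g)$. By the comparison above, $(\bar t,\bar x)$ equals $(t,x)$ or $(t',g)$. Hence $\Phi_k(\bar t,\bar x,y)$ and $B_k(\max(1,\bar t))$ are finite, and by (A3) both series converge beyond these points. A divided difference is at most the derivative at the larger argument, and $H_k(x,t)\le(1+x)B_k'(\max(1,t))$. The claim follows.

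(ii) Both $U$ and $\partial_t\Phi_k(t,x,y)$ are at most
$$\partial_t\Phi_k(t',g,y)<\partial_t\Phi_{k+1}(t',z)\le1.$$
So $k$ is not critical. If $x=0$, then (3.3) gives $g(1-\Lambda_k)=(1-U)B_k(t)>0$.

(iii) By (3.5), $L_k$ increases strictly when $(x,t)$ moves up from $(g,t')$ in both coordinates. Now use (3.2). $\square$

Let
$$\mathcal D=\{z\in[0,\infty)^K:\Lambda_k(z)\le1\text{ for all }k\}.$$
This set contains $[0,1]^K$. It is bounded by (3.6) and closed by Fatou's lemma. By Lemma 4.1(i) and downward induction on $k$, every $\tau_k$ is finite on $\mathcal D$.

Fix a nonzero $\xi\in\mathcal D$, and write $t_k^*=\tau_k(\xi)$. Put
$$I=\{j:\xi_j>0\},\quad k_1=\min I,\quad J^-=\{j:j<k_1\},\quad J^+=\{j>k_1:j\notin I\}.$$
The *branch indices* and the *pole indices* of $\xi$ are
$$\mathcal B=\{k:k\text{ is critical at }\xi\},\qquad\mathcal P=\{k:\Lambda_k(\xi)=1\}.$$
Both sets lie in $I$, by Lemma 4.1(ii). If $k+1\in\mathcal B$, part (iii) forces $\xi_k\le g$, and part (ii) then gives $k\notin\mathcal B$. Thus **$\mathcal B$ contains no two consecutive indices**. Define
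$$E_k=\mathcal P\cap\{k-1,k\},\quad d_k=|E_k|\quad(k\in\mathcal B),\qquad\mathcal P_0=\mathcal P\setminus\bigcup_{k\in\mathcal B}E_k,\qquad\mathcal A=\mathcal B\cup\mathcal P_0.$$

In (3.4), $\tau_k$ occurs only in $W_{k-1}$ and $W_k$. The singular factors of $P$ therefore fall into disjoint *blocks*
$$F_k=W_k\quad(k\in\mathcal P_0),\qquad F_k=W_{k-1}W_k\quad(k\in\mathcal B).$$
The remaining factors converge beyond $\xi$, by Lemmas 3.1(ii) and 4.1(i). We call them *regular*.

For each $k\in\mathcal B$ we may replace $\tau_k$ by a free variable $s_k$, keeping the other $\tau_j$ as functions of $z$. Then all $L_j$ and $M_j$ become positive series in $(z,s)$ that converge beyond $(\xi,t^*)$. The block $F_k$ becomes a positive series $f_k(s_k,z)$, with $F_k=f_k(\tau_k,z)$. Put
$$R_k=\Lambda_k(z)\quad(k\in\mathcal P_0),\qquad R_k=\Phi_k(s_k,z)/s_k\quad(k\in\mathcal B).$$
At $(\xi,t^*)$ we have $R_k=1$, and the derivatives of $R_k$ in $s$ vanish. With all derivatives taken at this point, define
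$$v_k=(z_j\partial_{z_j}R_k)_{j\in I}\quad(k\in\mathcal A),\qquad\sigma_k^2=s_k\partial_{s_k}^2\Phi_k\quad(k\in\mathcal B),\qquad\alpha_j=s_k\partial_{s_k}L_j\quad(j\in E_k).$$
For $j\in E_k$, let $\ell_j$ be the gradient of $L_j$ in the variables $(\log z_I,\log s)$. Its only nonzero $s$-component is $\alpha_j$.

By (3.5), $\sigma_k>0$ and $\alpha_j>0$. By (3.5) and (3.6), the $j$th component of $v_k$ is zero for $j<k$ and positive for $j\ge k$. In particular, **the vectors $v_k$, $k\in\mathcal A$, are linearly independent**.

We use the scaling
$$\begin{aligned}
&z_j=\xi_je^{\omega_j/\sqrt N}\ \ (j\in I),&&s_k=t_k^*e^{\omega'_k/\sqrt N}\ \ (k\in\mathcal B),\\
&z_j=\zeta_j/N\ \ (j\in J^+),&&z_j=\zeta_j\ \ (j\in J^-),
\end{aligned}\tag{4.1}$$
with $\Omega=(\omega,\omega')$ and $|\zeta_j|\le2\varepsilon$. The variables in $J^-$ enter only the factors $W_j$ with $j<k_1$. We fix $\varepsilon>0$ so small that raising these variables from $0$ to $2\varepsilon$ preserves the convergence statements above and the inequalities $\Lambda_j<1$ for $j<k_1$.

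**Lemma 4.2.** *In (4.1), let $\Omega$ be real, let $\zeta\ge0$, and let $N\to\infty$.*

*(i) For $k\in\mathcal A$, $R_k=1+N^{-1/2}v_k\cdot\omega+O(N^{-1})$. For $k\in\mathcal B$ and $j\in E_k$, $\sqrt N\,(1-L_j(z,s))\to-\ell_j\cdot\Omega$.*

*(ii) If $k\in\mathcal B$ and $v_k\cdot\omega<0$, then $\tau_k(z)\to t_k^*$, and for $j\in E_k$,*
$$N^{1/4}\big(1-\Lambda_j(z)\big)\to\frac{\alpha_j}{\sigma_k}\sqrt{-2v_k\cdot\omega}.$$

*(iii) If $k\in\mathcal A$ and $v_k\cdot\omega<0$, then eventually $\Lambda_j(z)<1$ for each factor $W_j$ of $F_k$, and $F_k(z)=O(\sqrt N)$.*

*Proof.* Part (i) is Taylor's formula. For (ii), take $s_k=t_k^*\exp(-rN^{-1/4})$ with $r>0$ fixed. Then
$$R_k-1=N^{-1/2}\big(\tfrac12\sigma_k^2r^2+v_k\cdot\omega\big)+O(N^{-3/4}).$$
Put $r_0=\sqrt{-2v_k\cdot\omega}/\sigma_k$. The right side is eventually positive if $r>r_0$ and negative if $r<r_0$. Since $\Phi_k$ is convex in $s_k$, the least root of the kernel equation is
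$$\tau_k(z)=t_k^*\exp\{-(r_0+o(1))N^{-1/4}\}.$$
Substituting this into $L_j$ gives (ii). Part (iii) follows from (i), (ii) and (3.4), since $d_k\le2$. $\square$

**Lemma 4.3 (Key Lemma).** *Let $\emptyset\ne I\subset\{1,\dots,K\}$ and $c\in(0,\infty)^I$. The function $\prod_{j\in I}z_j^{c_j}$ attains its maximum on $\{z\in\mathcal D:z_j=0\text{ for }j\notin I\}$. Every maximizer $\xi$ has support $I$ and satisfies*
$$c=\sum_{k\in\mathcal A}\lambda_kv_k,\qquad\lambda_k\ge0.\tag{4.2}$$
*Whenever (4.2) holds, the $\lambda_k$ are unique, $k_1\in\mathcal A$ and $\lambda_{k_1}>0$.*

*Proof.* The maximum exists by compactness. It is at least $1$, so $\xi$ has support $I$.

Suppose (4.2) has no solution. By Farkas' lemma there is $\omega$ with $c\cdot\omega>0$ and $v_k\cdot\omega\le0$ for all $k\in\mathcal A$. Subtracting a small multiple of $(1,\dots,1)$ makes the latter inequalities strict. By Lemma 4.2(iii), the point (4.1) with $\zeta=0$ lies in $\mathcal D$ for large $N$. This contradicts maximality.

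The last statement follows from the triangular form of the $v_k$ and from $c_{k_1}>0$. $\square$

## 5 Exact tail asymptotics along an arbitrary direction

Fix a nonempty set $I$, a direction $c\in(0,\infty)^I$, a vector $w\in\mathbb R^I$ and integers $m_j\ge0$ for $j\notin I$. We consider states $n=n(N)$ with
$$n_j=c_jN+w_j\sqrt N+o(\sqrt N)\quad(j\in I),\qquad n_j=m_j\quad(j\notin I).\tag{5.1}$$
For example, $n_j=\lfloor c_jN\rfloor$ corresponds to $w=0$. Let $\xi\in\mathcal D$ have support $I$ and satisfy (4.2). Write
$$\xi^{-n}=\prod_{j\in I}\xi_j^{-n_j},\qquad\mathcal A_+=\{k\in\mathcal A:\lambda_k>0\},\qquad\mathcal B_+=\mathcal B\cap\mathcal A_+.$$

**The exponent.** Define
$$\gamma=\sum_{j\in J^+}m_j-\frac{|I|}2+\sum_{k\in\mathcal A}\gamma_k,\tag{5.2}$$
where $\gamma_k$ is given by the following table.

| | $k\in\mathcal P_0$ | $k\in\mathcal B,\ d_k=2$ | $k\in\mathcal B,\ d_k=1$ | $k\in\mathcal B,\ d_k=0$ |
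|---|---|---|---|---|
| $\lambda_k>0$ | $1/2$ | $1/2$ | $0$ | $-1$ |
| $\lambda_k=0$ | $1/2$ | $1/2$ | $1/4$ | $0$ |

**The constant.** From now on $\Omega$ contains $\omega'_k$ only for $k\in\mathcal B_+$, so it has $D=|I|+|\mathcal B_+|$ components. We extend $v_k$ and $w$ by zeros to $\mathbb R^D$. Let $\Sigma$ be the Hessian of $\sum_{k\in\mathcal A_+}\lambda_kR_k$ in $(\log z_I,\log s_{\mathcal B_+})$, and let
$$\nu_j=\sum_{k\in\mathcal A_+}\lambda_k\,\partial_{z_j}R_k\qquad(j\in J^+),$$
both evaluated at $(\xi,t^*)$. The term $k=k_1$ shows that $\nu_j>0$. We show in the proof that $\Sigma$ is positive definite. Let $\phi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$.

Let $\mathcal H\subset\mathbb R^D$ be the open convex set defined by
$$v_k\cdot\Omega<0\quad(k\in\mathcal A\setminus\mathcal A_+),\qquad\ell_j\cdot\Omega<0\quad(j\in E_k,\ k\in\mathcal B_+).$$
The numbers $v_k\cdot\Omega$ can be prescribed freely, by linear independence. The second group of inequalities can then be met by taking each $\omega'_k$ very negative.

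For $\operatorname{Re}\Omega\in\mathcal H$, put $\chi=\prod_{k\in\mathcal A}\chi_k$, where
$$\chi_k(\Omega)=\begin{cases}
(-v_k\cdot\Omega)^{-1},&k\in\mathcal P_0,\ \lambda_k=0,\\[4pt]
\displaystyle\prod_{j\in E_k}\frac{\sigma_k}{\alpha_j\sqrt{-2v_k\cdot\Omega}},&k\in\mathcal B,\ \lambda_k=0,\\[10pt]
\displaystyle\Big(\sum_{j\in E_k}\frac{\alpha_j}{-\ell_j\cdot\Omega}\Big)\prod_{j\in E_k}\frac1{-\ell_j\cdot\Omega},&k\in\mathcal B_+,\ d_k\ge1,\\[10pt]
1,&\text{otherwise.}
\end{cases}$$
For $r>0$ and $\operatorname{Re}(\ell\cdot\Omega)<0$ we have $(-\ell\cdot\Omega)^{-r}=\Gamma(r)^{-1}\int_0^\infty u^{r-1}e^{u\ell\cdot\Omega}\,du$. Taking sums and convolutions, we obtain a nonzero positive measure $\Xi$ on $\mathbb R^D$ with
$$\chi(\Omega)=\int e^{\Omega\cdot x}\,\Xi(dx).$$

Next, with $s_k$ in place of $\tau_k$ for all $k\in\mathcal B$, let
$$h=\Big(\prod_{k\in\mathcal B_+:\,d_k=0}s_k\partial_{s_k}\Big)\Big[(1-\rho)\prod_{j\notin\mathcal P}W_j\prod_{j\in\mathcal P}M_j\Big],$$
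evaluated at $s=t^*$ and at $z_j=\xi_j$ for $j\ge k_1$. This is a convergent positive series in the variables of $J^-$. Let $h_m$ be its coefficient of $\prod_{j\in J^-}z_j^{m_j}$.

We have $h_m>0$. Indeed, by (3.4)–(3.6), each $W_j$ with $j\in J^-$ contains $z_j^{m_j}$ times a monomial in $s$. Each $W_k$ with $k\in\mathcal B$ contains a positive power of $s_k$ alone, and every factor contains a monomial free of $z$.

Finally, define
$$C=h_m\prod_{j\in J^+}\frac{\nu_j^{m_j}}{m_j!}\prod_{k\in\mathcal B_+}\frac1{\lambda_k}\int_{\mathbb R^{\mathcal A_+}}\!\int_{\mathbb R^D}\phi_\Sigma\Big(w-x-\sum_{k\in\mathcal A_+}u_kv_k\Big)\,\Xi(dx)\,du.\tag{5.3}$$

**Theorem 5.1.** *Assume (A1)–(A3). For every nonempty $I$ and every $c\in(0,\infty)^I$, exactly one point $\xi\in\mathcal D$ with support $I$ satisfies (4.2), namely the maximizer in the Key Lemma. For every sequence (5.1),*
$$\pi_n\sim C\,N^{\gamma}\,\xi^{-n}\qquad(N\to\infty),$$
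*where $\gamma$ and $C$ are given by (5.2) and (5.3), and $0<C<\infty$.*

*Proof.* Let $\xi\in\mathcal D$ be any point with support $I$ that satisfies (4.2). Uniqueness is proved in the last step.

*Step 1: integral form of the blocks.* For $k\in\mathcal A_+$, formulas (3.4) and (3.1) give the following identities of positive series:
$$F_k=\begin{cases}
\displaystyle1+\int_0^\infty M_k\,e^{T(R_k-1)}\,dT,&k\in\mathcal P_0,\\[10pt]
\displaystyle f_k(0,z)+\int_0^\infty[s_k^0]\big\{s_k\partial_{s_k}f_k\;e^{T(R_k-1)}\big\}\frac{dT}T,&k\in\mathcal B.
\end{cases}\tag{5.4}$$
Split $F_k=F_k^-+F_k^0+F_k^+$ according to the ranges $T<\lambda_kN/2$, $\lambda_kN/2\le T\le2\lambda_kN$ and $T>2\lambda_kN$. The term outside the integral belongs to $F_k^-$.

Let $P^0$ be $P$ with $F_k$ replaced by $F_k^0$ for all $k\in\mathcal A_+$. Let $P^{k,\pm}$ be $P$ with only $F_k$ replaced, by $F_k^\pm$. Then
$$0\le\pi_n-[z^n]P^0\le\sum_{k\in\mathcal A_+}[z^n]\big(P^{k,+}+P^{k,-}\big).$$

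*Step 2: the outer ranges are negligible.* To bound $[z^n]P^{k,\pm}$, use (4.1) with $\zeta_j=\varepsilon$ and a real $\Omega\in\mathcal H$ such that
$$v_k\cdot\Omega=\mp1,\qquad v_j\cdot\Omega=-\delta\quad(j\in\mathcal A\setminus\{k\}),$$
where $\delta>0$. The regular factors are bounded, and the other blocks are $O(\sqrt N)$ by Lemma 4.2(iii).

If $k\in\mathcal B$, the series $s_k\partial_{s_k}f_k$ has no term of degree $0$ in $s_k$. Positivity and the inequality $e^x-1\le xe^x$ then give
$$\frac1T[s_k^0]\big\{s_k\partial_{s_k}f_k\;e^{T(R_k-1)}\big\}\le(s_k\partial_{s_k}f_k)\,R_k\,e^{T(R_k-1)}.$$
By Lemma 4.2(i), in both cases of (5.4) the integrand is at most $N^{O(1)}e^{T(R_k-1)}$, with $R_k-1=\mp N^{-1/2}+O(N^{-1})$. The term outside the integral is at most $N^{O(1)}$. At the respective points we obtain
$$F_k^+\le N^{O(1)}e^{-2\lambda_k\sqrt N},\qquad F_k^-\le N^{O(1)}e^{\lambda_k\sqrt N/2}.$$
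By (4.2) and (5.1),
$$z^{-n}\le N^{O(1)}\,\xi^{-n}\exp\Big\{\sqrt N\Big(\pm\lambda_k+\delta\sum_j\lambda_j\Big)\Big\}.$$
Choose $\delta$ with $\delta\sum_j\lambda_j\le\lambda_k/4$. Then
$$[z^n]P^{k,\pm}\le z^{-n}P^{k,\pm}(z)\le N^{O(1)}e^{-\lambda_k\sqrt N/4}\,\xi^{-n}.$$
It remains to evaluate $[z^n]P^0$.

*Step 3: the amplitude.* By (5.4),
$$[z^n]P^0=\int[z^ns^0]\Big\{Y(z,s)\exp\sum_{k\in\mathcal A_+}T_k(R_k-1)\Big\}\frac{dT}{\prod_{k\in\mathcal B_+}T_k},\tag{5.5}$$
where $\lambda_kN/2\le T_k\le2\lambda_kN$, $s=s_{\mathcal B_+}$, and $Y$ is the positive series
$$Y=(1-\rho)\prod_{\text{regular}}W_j\prod_{k\in\mathcal A\setminus\mathcal A_+}F_k\prod_{k\in\mathcal A_+\cap\mathcal P_0}M_k\prod_{k\in\mathcal B_+}s_k\partial_{s_k}f_k .$$
Put
$$\kappa=\sum_{k\in\mathcal A\setminus\mathcal A_+}\gamma_k+\sum_{k\in\mathcal B_+}(\gamma_k+1).$$
We claim that under (4.1),
$$N^{-\kappa}Y\to h(\zeta_{J^-})\,\chi(\Omega)\qquad(\operatorname{Re}\Omega\in\mathcal H,\ |\zeta_j|<2\varepsilon).\tag{5.6}$$

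First let $\Omega$ be real and $\zeta\ge0$. We use Lemma 4.2 and the relation $W_j\sim M_j/(1-L_j)$ for $j\in\mathcal P$. Apart from the factors that make up $h$, the contributions are as follows.

- A block with $\lambda_k=0$ contributes $N^{1/2}\chi_k$ if $k\in\mathcal P_0$, and $N^{d_k/4}\chi_k$ if $k\in\mathcal B$.
- If $k\in\mathcal B_+$ and $d_k\ge1$, then $s_k\partial_{s_k}f_k\sim f_k\sum_{j\in E_k}\alpha_j/(1-L_j)$. This contributes $N^{(d_k+1)/2}\chi_k$.
- Every other factor converges to the corresponding factor of $h$.

This proves (5.6) for such arguments. By positivity, $|Y|$ is at most its value at the moduli of its arguments, and that value increases with each modulus. Since $\mathcal H$ is open, $N^{-\kappa}Y$ is holomorphic and bounded, locally uniformly for large $N$. Vitali's theorem now gives (5.6) for complex arguments.

*Step 4: passage to the limit.* In (5.5), substitute $T_k=\lambda_kN+u_k\sqrt N$. For each sign pattern of $u$, fix one $\eta\in\mathcal H$ with $v_k\cdot\eta=-\operatorname{sgn}u_k$ for all $k\in\mathcal A_+$. Only finitely many vectors $\eta$ are used. Extract the coefficient by Cauchy's formula on the torus
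$$\Omega=\eta+i\theta,\qquad\theta\in[-\pi\sqrt N,\pi\sqrt N]^D,\qquad|\zeta_j|=\varepsilon .$$
The powers of $N$ produced by these substitutions, together with $N^\kappa$, have total exponent
$$\sum_{j\in J^+}m_j-\frac D2+\frac{|\mathcal A_+|}2-|\mathcal B_+|+\kappa=\gamma.$$
Hence
$$\frac{[z^n]P^0}{N^\gamma\xi^{-n}}=\int du\int\frac{d\theta}{(2\pi)^D}\oint\prod_{j\notin I}\frac{d\zeta_j}{2\pi i\,\zeta_j^{m_j+1}}\;\Big(\prod_{k\in\mathcal B_+}\frac N{T_k}\Big)\,N^{-\kappa}Y\,e^{\Psi_N},\tag{5.7}$$
where
$$\Psi_N=\sum_{k\in\mathcal A_+}T_k(R_k-1)-\frac{n_I\cdot\omega}{\sqrt N}.$$
For fixed $(u,\theta,\zeta)$, the terms of order $\sqrt N$ cancel by (4.2). Taylor's formula gives
$$\Psi_N\to\Big(\sum_ku_kv_k-w\Big)\cdot\Omega+\frac12\Omega^{\mathsf T}\Sigma\,\Omega+\sum_{j\in J^+}\nu_j\zeta_j.\tag{5.8}$$

We next find an integrable bound. The factors $N/T_k$ and $N^{-\kappa}Y$ are uniformly bounded on these tori. If every variable is replaced by its modulus, Lemma 4.2(i) and $T_k\le2\lambda_kN$ give
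$$\Psi_N=-\sum_k|u_k|+O(1),$$
uniformly in $u$. Restoring the arguments lowers the real part of each monomial of $R_k$ by its modulus times $1-\cos(\text{its argument})$.

By (3.5), $R_k$ contains the monomial $s_k^{-1}$ for each $k\in\mathcal B_+$. Recall that $k_1\in\mathcal A_+$. For every $j\in I$, the series $R_{k_1}$ contains $z_j$ if $k_1\in\mathcal P_0$, and $z_j/s_{k_1}$ if $k_1\in\mathcal B$. The exponent vectors of these $D$ monomials form a basis of $\mathbb Z^D$. Since $\Sigma$ is a second-moment matrix that gives each of them positive weight, it is positive definite.

The moduli of these monomials are bounded below, and $T_k\ge\lambda_kN/2$. We also have
$$1-\cos x\le2\big(1-\cos(x-x')\big)+2(1-\cos x'),\qquad1-\cos x\ge\frac{2x^2}{\pi^2}\quad(|x|\le\pi).$$
It follows that for some constants $C_1,c_1>0$, on the whole domain of integration,
$$\operatorname{Re}\Psi_N\le C_1-\sum_k|u_k|-c_1|\theta|^2 .$$
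Dominated convergence therefore applies to (5.7), and the limit is finite.

By (5.6) and (5.8), the limiting $\zeta$-integral equals $h_m\prod_{j\in J^+}\nu_j^{m_j}/m_j!$. For the $\theta$-integral, insert $\chi(\Omega)=\int e^{\Omega\cdot x}\,\Xi(dx)$ and use
$$\frac1{(2\pi)^D}\int_{\mathbb R^D}e^{\Omega^{\mathsf T}\Sigma\Omega/2-\Omega\cdot b}\,d\theta=\phi_\Sigma(b)\qquad(b\in\mathbb R^D).$$
Fubini's theorem applies because $\chi(\eta)<\infty$. The result does not depend on $\eta$, and the limit of (5.7) is exactly (5.3). It is positive because $h_m$, the $\nu_j$ and $\phi_\Sigma$ are positive and $\Xi\ne0$.

*Step 5: uniqueness.* Suppose $\xi$ and $\xi'$ both have support $I$ and satisfy (4.2). The asymptotic formula holds for both, so
$$\sum_{j\in I}n_j\log(\xi_j/\xi_j')=O(\log N)$$
along every sequence (5.1). Since $w$ is arbitrary, $\xi=\xi'$. Existence is given by the Key Lemma. $\square$

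## 6 Exact tail asymptotics along special directions

### 6.1 Exact tail asymptotics along a single queue

Let $k\ge2$. By (3.5) and Fatou's lemma, the set of $(t,x)\in[0,\infty)^2$ with $\Phi_k(t,x\mathbf e_k)\le t$ is compact. We can therefore define
$$b_k=\max\{x:\tau_k(x\mathbf e_k)<\infty\},\qquad\hat t_k=\tau_k(b_k\mathbf e_k).$$
By Lemma 3.1(ii), $k$ is critical at $b_k\mathbf e_k$. It is not critical at $x\mathbf e_k$ for $x<b_k$, because $\partial_t\Phi_k(\tau_k(x\mathbf e_k),x\mathbf e_k)$ increases strictly with $x$.

For any $k\ge1$, take $I=\{k\}$ and $c=1$ in Section 5, and put
$$v=v_k,\qquad\bar m=\sum_{j>k}m_j,\qquad C_m=h_m\prod_{j>k}\frac{\nu_j^{m_j}}{m_j!}.$$

**Theorem 6.1.** *Assume (A1)–(A3). Let $n_k=N\to\infty$, with $n_j=m_j$ fixed for $j\ne k$.*

*(i) (Pole) If $k=1$, or if $k\ge2$ and $b_k<B_k(\hat t_k)\le\infty$, then $\xi_k$ is the unique positive root of $\Lambda_k(x\mathbf e_k)=1$, and*
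$$\pi_n\sim\frac{C_m}{v}\,N^{\bar m}\,\xi_k^{-N}.$$

*(ii) (Pole at the branch point) If $k\ge2$ and $B_k(\hat t_k)=b_k$, then*
$$\pi_n\sim\frac{C_m\,\sigma_k}{\alpha_k\sqrt{2\pi v}}\,N^{\bar m-1/2}\,b_k^{-N}.$$

*(iii) (Branch point) If $k\ge2$ and $B_k(\hat t_k)<b_k$, then*
$$\pi_n\sim\frac{C_m\sqrt v}{\sigma_k\sqrt{2\pi}}\,N^{\bar m-3/2}\,b_k^{-N}.$$

*Proof.* By the Key Lemma, $\mathcal A=\{k\}$ and $\lambda_k=1/v$. If $k=1$, then $k\in\mathcal P_0$.

Let $k\ge2$. Since $k$ is critical at $b_k\mathbf e_k$, Lemma 4.1 gives $t>t'$ there. By (3.3), $\Lambda_k(b_k\mathbf e_k)-1$ has the sign of $B_k(\hat t_k)-b_k$. By Lemma 4.1(i), this remains true when $B_k(\hat t_k)=\infty$. The function $\Lambda_k(x\mathbf e_k)$ is strictly increasing where it is finite. In case (i) we therefore have $\xi_k<b_k$ and $k\in\mathcal P_0$. In cases (ii) and (iii) we have $\xi_k=b_k$, with $E_k=\{k\}$ and $E_k=\emptyset$ respectively. The exponents now follow from (5.2).

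In case (i), the double integral in (5.3) equals $1/v$. In the other two cases, integrating over $u$ gives $v^{-1}\phi_{\sigma_k^2/v}(x_2)$, and the factor $v^{-1}$ cancels $1/\lambda_k$. What remains is $\int_0^\infty\alpha_kr\,\phi_{\sigma_k^2/v}(\alpha_kr)\,dr$ in case (ii), and $\phi_{\sigma_k^2/v}(0)$ in case (iii). These give the stated constants. $\square$

**Remark 6.1.** Write $\bar x=1-x$ for a probability $x$. The model of [13] has $K=2$, $A(x,y)=(\bar p+px)(\bar q+qy)$, and geometric services with parameters $\mu_h$ and $\mu_l$. With $\hat y=\bar q+qy$, the second kernel equation becomes
$$\bar\mu_ht^2-\big(1+(\bar p-\mu_h)\hat y\big)t+\bar p\hat y=0.$$
Its discriminant is the function $\Delta(y)$ of [13], so $b_2$ is their branch point $y_0$. At that point, $1/\hat t_2=(1+(\bar p-\mu_h)\hat y_0)/(2\bar p\hat y_0)$. Their polynomial
$$F(y)=\hat y\big[(\bar p+\mu_h-2\bar p\mu_l)y+2\bar p\mu_l\big]-y$$
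therefore satisfies
$$F(y_0)=2\bar p\,\hat y_0\,y_0\Big(\bar\mu_l+\frac{\mu_l}{y_0}-\frac1{\hat t_2}\Big).$$
This has the sign of $B_2(\hat t_2)-y_0$. Thus Theorem 6.1 with $k=2$ gives their three regions $F(y_0)>0$, $F(y_0)=0$ and $F(y_0)<0$, for all $p,q,\mu_h,\mu_l\in(0,1)$ with $\rho<1$. The case $k=1$ gives their asymptotics along the high-priority axis.

### 6.2 Exact tail asymptotics for three classes

The following theorem shows that the additional exponents in Theorem 5.1 appear as soon as one class is added to the model of [13].

**Theorem 6.2.** *Let $K=3$ and $I=\{1,2,3\}$.*

*(i) Under (A1)–(A3), $\gamma\in\{0,-\frac12,-\frac34,-1,-2\}$ for every direction $c\in(0,\infty)^3$.*

*(ii) Let arrivals be independent Bernoulli with parameters $p_j\in(0,1)$, and let services be geometric with parameters $\mu_j\in(0,1)$. Suppose $p_1/\mu_1+p_2/\mu_2<1$ and $\mu_3\ge\mu_1$, and let $p_3$ be sufficiently small. Then $\gamma=-3/4$ on some ray, $\gamma=-1$ on a two-dimensional cone bounded by that ray, and $\gamma=-2$ on a nonempty open set of directions.*

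*Proof.* (i) By the Key Lemma, $1\in\mathcal P_0$, so $2\notin\mathcal B$. If $3\notin\mathcal B$, then $\gamma=-\frac32+\frac12|\mathcal P_0|$. If $3\in\mathcal B$, then $\gamma=-1+\gamma_3$. The table gives the listed values.

(ii) Put $\varphi(t)=\prod_{j=1}^2(\bar p_j+p_jB_j(t))$. Since $\varphi'(1)<1$, the function $t/\varphi(t)$ attains a maximum $r_*>1$ at some $t_*>1$. Neither number depends on $p_3$, and $B_3(t_*)<\infty$ because $\mu_3\ge\mu_1$.

Set $\xi_3=1+(r_*-1)/p_3$. At $z_3=\xi_3$, the function $\Phi_3=r_*\varphi(t)$ is tangent to the diagonal at $t_*$. Hence $\tau_3=t_*$ and the index $3$ is critical. For small $p_3$ we have $\rho<1$ and $\xi_3>B_3(t_*)$, so $\Lambda_3<1$ by (3.3).

Take any $\xi_2\in(0,g]$, where $g=B_2(t_*)$. If $\xi_2=g$, then $t_*$ is a root of the second kernel equation with $\partial_t\Phi_2<1$. Thus $\tau_2=t_*$, and $\Lambda_2=1$ by (3.2). If $\xi_2<g$, then $\Lambda_2<1$ by (3.6).

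As a function of $z_1$, the series $\Lambda_1$ is rational. It starts below $1$ by Lemma 4.1(ii) and increases to infinity. Let $\xi_1$ be the point at which it equals $1$.

We have constructed $\xi\in\mathcal D$ with $\mathcal P_0=\{1\}$ and $\mathcal B=\{3\}$. Here $d_3=1$ if $\xi_2=g$, and $d_3=0$ otherwise. Apply Theorem 5.1 to $c=\lambda_1v_1+\lambda_3v_3$ with $\lambda_1>0$:

- If $\xi_2=g$ and $\lambda_3=0$, then $\gamma=-3/4$.
- If $\xi_2=g$ and $\lambda_3>0$, then $\gamma=-1$.
- If $\xi_2<g$ and $\lambda_3>0$, then $\gamma=-2$.

In the last case the map $(\xi_2,\lambda_1,\lambda_3)\mapsto c$ is continuous on $(0,g)\times(0,\infty)^2$. It is injective by the uniqueness of $\xi$ and of the $\lambda_k$. Its image is therefore open, by invariance of domain. $\square$

## References

[1] J. Abate and W. Whitt, Asymptotics for M/G/1 low-priority waiting-time tail probabilities, *Queueing Systems* 25 (1997).

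[2] Y. Baryshnikov, S. Melczer and R. Pemantle, Asymptotics of multivariate sequences IV: generating functions with poles on a hyperplane arrangement, arXiv:2207.00717.

[3] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.

[4] T. Greenwood, Asymptotics of bivariate analytic functions with algebraic singularities, arXiv:1604.04642.

[5] I. Ignatiouk-Robert, A classification of asymptotic behaviors of Green functions of random walks in the quadrant, arXiv:2311.06652.

[6] N. K. Jaiswal, *Priority Queues*, Academic Press, 1968.

[7] H. Li and Y. Q. Zhao, Exact tail asymptotics in a priority queue—characterizations of the preemptive model, *Queueing Systems* 63 (2009).

[8] V. A. Malyshev, Asymptotic behavior of the stationary probabilities for two-dimensional positive random walks, *Siberian Mathematical Journal* 14 (1973).

[9] D. R. Miller, Computation of steady-state probabilities for M/M/1 priority queues, *Operations Research* 29 (1981).

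[10] T. Ozawa, Exact asymptotics of the stationary tail probabilities in an arbitrary direction in a two-dimensional discrete-time QBD process, arXiv:2301.02434.

[11] R. Pemantle and M. C. Wilson, Asymptotics of multivariate sequences II: multiple points of the singular variety, arXiv:math/0406022.

[12] A. Sleptchenko, J. Selen, I. Adan and G.-J. van Houtum, Joint queue length distribution of multi-class, single server queues with preemptive priorities, arXiv:1411.3176.

[13] Y. Song, Z. Liu and H. Dai, Exact tail asymptotics for a discrete-time preemptive priority queue, arXiv:1401.7722.

[14] J. Walraevens, B. Steyaert and H. Bruneel, Performance analysis of a single-server ATM queue with a priority scheduling, *Computers & Operations Research* 30 (2003).

[15] J. Walraevens, B. Steyaert and H. Bruneel, Analysis of a discrete-time preemptive resume priority buffer, *European Journal of Operational Research* 186 (2008).

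[16] J. Xue and A. S. Alfa, Tail probability of low-priority queue length in a discrete-time priority BMAP/PH/1 queue, *Stochastic Models* 21 (2005).

[17] Y. Q. Zhao, Kernel method—an analytic approach for tail asymptotics in stationary probabilities of 2-dimensional queueing systems, arXiv:2101.11661.

[18] J. Zuk and D. Kirszenblat, Joint queue-length distribution for the non-preemptive multi-server multi-level Markovian priority queue, arXiv:2311.01641.
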